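# Optimal Age of Information in Shared Edge Computing Servers: Integer Loads and a $\log^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that processes periodic frames from many clients must decide which frames to serve and when. We consider $N$ identical clients with period $\tau$, a preemptive server with exponential service rate $\mu$, and new frames that replace unfinished ones. We bound the minimum average Age of Information (AoI) over all causal policies and all generation offsets. Let $\rho=N/(\mu\tau)$ be the load and $\delta$ its distance from the nearest positive integer. On any bounded range of loads, the minimum exceeds an explicit counting bound by $\Theta(\min\{\sqrt N,1/\delta\})$ mean service times. For $\rho\le3/2$, we determine it to within a constant number of mean service times. For a fixed non-integer load and $N\to\infty$, the excess is $\Theta(\log^{3/2}(2+\rho)/\delta)$, with absolute constants. The exponent is inherited from planar matching. When first $N$ and then $\rho$ grow, First In First Out (FIFO) and Generalized Processor Sharing (GPS) have twice the optimal AoI, even with their best offsets.

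## I. Introduction

Extended reality and cooperative driving rely on edge servers to process frames at a rate set by the application. The operator can still choose when each client generates its frames within the period, and how the server divides its capacity. Both choices affect the freshness of the results.

Chiariotti [1] introduced a model of this system, derived the AoI under FIFO and GPS, and showed that splitting the clients into staggered batches can either help or hurt. State-dependent policies were left to future work. Since the exact analysis of GPS alone can require exponentially many states, a direct computation does not reveal how much such policies could gain.

In this work, we bound that gain from both sides. Let $\bar\Delta^*$ be the infimum of the average AoI over causal policies and offsets, and define

$$
\rho=\frac N{\mu\tau},\qquad m=\lceil\rho\rceil-1,\qquad \delta=\min_{k\in\{1,2,\dots\}}|\rho-k|,\qquad G=\min\{\sqrt N,1/\delta\},
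$$

with $1/0=\infty$. On average, at most $k\mu\tau$ clients can be updated in $k$ periods. This gives the counting bound

$$
\bar\Delta^*\ge\Phi:=\frac\tau2+\tau\sum_{k=1}^m\Big(1-\frac k\rho\Big)=\frac\tau2\Big(\rho+\frac{(\rho-m)(m+1-\rho)}{\rho}\Big).
$$

We study the *excess* $\mathcal E^*=\mu(\bar\Delta^*-\Phi)$. At a fixed load, $\mu\Phi$ has order $N$. Our contributions, all for the model of [1], are the following.

- For all parameters, we prove $G/(64\lceil\rho\rceil)\le\mathcal E^*\le26\lceil\rho\rceil^2G$. At a fixed load, the excess therefore grows as $\sqrt N$ if the load is an integer, and stays bounded otherwise. For $\rho\le3/2$ we find it up to an additive constant. In particular, it is $\sqrt{2N/\pi}+O(1)$ at $\rho=1$ (Theorem 1).
- For each fixed non-integer load and all sufficiently large $N$, we prove that $\mathcal E^*$ lies between absolute constant multiples of $\log^{3/2}(2+\rho)/\delta$ (Theorem 2).
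- For $\rho\ge1$, we show that no offsets bring FIFO or GPS below $N/\mu-\tau/2$. This gives the asymptotic factor of two, and a separation in the tail of the age.

Sec. II discusses earlier work and Sec. III sets up the model. Secs. IV and V prove the two theorems. Sec. VI compares the optimum with FIFO and GPS, and Sec. VII concludes.

## II. Related Work

When identical sources generate updates simultaneously, serving the oldest source first is optimal [2], [3]. These results do not cover staggered generation. Relaxation bounds for periodic sampling appear in [4] for a slotted model, and we do not claim the counting bound as new. For periodic sources in a more general slotted network, Zhao and Kadota [5] obtain a factor-three guarantee.

Round robin is asymptotically optimal when sources are added at a fixed rate per source, so that the load diverges [6]. Its peak age with periodic sources is studied in [7]. In our model, the elementary guarantee for round robin leaves an additive gap of about $\tau$, which has order $N/\mu$ at a fixed load. We know of no earlier matching bounds on the excess in this regime. A contrast between square-root and much smaller optimality gaps is known for degenerate and non-degenerate restless bandits [8], and integer loads play the degenerate role here.

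Our logarithmic factor comes from the matching theory of Shor [9] and Leighton and Shor [10]. Lemmas 1 and 2 are versions of their estimates. We prove them in the form we need, following the triangle construction of [9], [10] and the chaining approach presented by Talagrand [11]. Closely related problems about curves in a random potential are studied in [12]–[14]. What is new in Sec. V is the reduction of causal AoI scheduling to such a problem, in both directions.

## III. System Model

As in [1], client $n$ generates frames at times $\phi_n+i\tau$, $i\in\mathbb Z$. Clients with the same offset $\phi_n$ form a *batch*. Processing requirements are independent and exponential with rate $\mu$, and are unknown to the scheduler. A frame that is still pending when its client generates the next one is dropped. The server may split its capacity, preempt, idle and randomize, using any past information. Frames generated up to time $0$ count as delivered.

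We choose the time unit so that $\mu=1$, and hence $N=\rho\tau$. By memorylessness, service can be represented by a unit-rate Poisson process of *ticks*. Each tick either delivers a pending frame chosen by the policy or is idle. An idle server can simulate ticks with a timer. A *visit* to a client is a tick that delivers its pending frame, if it has one. We write $S(u,t)$ and $A(u,t)$ for the numbers of ticks and of generated frames in $(u,t]$.

The age $\Delta_n(t)$ is the time since the generation of the latest delivered frame of client $n$. The average AoI and its excess are

$$
\bar\Delta=\Big\langle\frac1N\sum_n\Delta_n\Big\rangle,\qquad \mathcal E=\bar\Delta-\Phi,\qquad\text{where }\ \langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E X(t)\,dt .
$$

When combining several averages, we take them along one sequence of horizons on which they all converge.

Let $Z_k(t)$ be the number of clients with $\Delta_n(t)\ge k\tau$. These are the clients for which no frame generated in $(t-k\tau,t]$ has been delivered. Since $\Delta_n\bmod\tau$ has average $\tau/2$,

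$$
\bar\Delta=\frac\tau2+\frac1\rho\Big\langle\sum_{k\ge1}Z_k\Big\rangle .
$$

Call a tick *useful* for the window $(t-k\tau,t]$ if it lies in the window, delivers a frame generated in the window, and is the first to do so for that client. Let $V_k(t)$ count the other ticks in the window. Then $Z_k(t)=N-S(t-k\tau,t)+V_k(t)$, so every policy satisfies

$$
\rho\,\mathcal E=\Big\langle\sum_{k=1}^mV_k+\sum_{k>m}Z_k\Big\rangle . \tag{1}
$$

All terms on the right are nonnegative.

## IV. Analysis: Any Number of Clients

Let $\Pi$ be a unit-rate Poisson process, and define

$$
M(r,h)=\begin{cases}\mathbb E\sup_{0\le x\le h}(\Pi(x)-rx),&r\ge1,\\[2pt] \mathbb E\sup_{0\le x\le h}(rx-\Pi(x)),&r\le1.\end{cases}
$$

We use two classical facts about a Lévy process $Y$ with finite variance, which follow from their random walk versions [15] by discretization. Spitzer's identity gives $\mathbb E\sup_{x\le h}Y_x=\int_0^h\mathbb EY_x^+\,dx/x$. If the drift is negative, Kingman's bound gives $\mathbb E\sup_xY_x\le\operatorname{Var}Y_1/(2|\mathbb EY_1|)$. Thus the two definitions of $M$ agree at $r=1$, and

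$$
M(r,h)\le\min\Big\{\sqrt h,\frac1{2|r-1|}\Big\},\qquad M(1,h)=\int_0^h\!\mathbb P(\Pi(x)=\lfloor x\rfloor)\,dx=\sqrt{\frac{2h}\pi}+O(1), \tag{2}
$$

where the last step is Stirling's formula. Hölder's inequality and the central moments $x$ and $x+3x^2$ also give

$$
\mathbb E|\Pi(x)-x|\ge\frac{x}{\sqrt{1+3x}}\ge\frac{\sqrt x}2\qquad(x\ge1). \tag{3}
$$

### A. Lower Bound

The same short part of consecutive periods always brings fresh frames from the same clients. A surplus or a shortage of ticks there must appear in (1).

First let $m\ge1$, $u=t-m\tau$ and $0\le x\le\tau$. Consider a tick in $(u+j\tau,u+j\tau+x]$, with $0\le j<m$, that is counted in neither $V_m(t)$ nor $V_{m-j}(t)$. Its frame was generated in that interval, so it belongs to one of $A(u,u+x)$ clients. No two such ticks serve the same client. Hence

$$
\sum_{k=1}^mV_k(t)\ge\sum_{j=0}^{m-1}S(u+j\tau,u+j\tau+x)-A(u,u+x).
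$$

Next, for any $m\ge0$, take a client that generates in $(t-x,t]$ and is not counted in $Z_{m+1}(t)$. It has a frame generated in some interval $(t-j\tau-x,t-j\tau]$, $0\le j\le m$, and delivered by time $t$. The delivering tick either lies in that interval or is counted in $V_j(t)$, with $j\ge1$. Hence

$$
\sum_{k=1}^mV_k(t)+Z_{m+1}(t)\ge A(t-x,t)-\sum_{j=0}^mS(t-j\tau-x,t-j\tau).
$$

In each inequality, take the supremum over $x$ and average over $t$. The law of the ticks does not depend on $t$, and the arrival count averages to $\rho x$ for any offsets. Convexity of the supremum and (1) give

$$
\rho\,\mathcal E\ge M(\rho/k,\,k\tau),\qquad k\in\{m,m+1\},\ k\ge1. \tag{4}
$$

If $G\ge8$, take $k$ nearest to $\rho$. Then $|\rho/k-1|\le1/G$ and $k\tau\ge2N/3$. Using only the points $x=0$ and $x=G^2/64$ in the supremum, (3) gives $M\ge G/32-G/64$.

If $G<8$, take $k=m+1$, so that $k\tau\ge1$. Stopping at time $1$ or just before the first point of $\Pi$ gives $M\ge(1-e^{-1})\rho/k$. In both cases,

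$$
\mathcal E\ge\frac G{64\lceil\rho\rceil}. \tag{5}
$$

### B. Loads up to One

For $\rho\le1$, space the clients equally and always serve the newest pending frame. The frames generated in $(t-\tau,t]$ have priority over older ones, and none is dropped by time $t$. They form a work-conserving queue that starts empty, so

$$
Z_1(t)=\sup_{0\le x\le\tau}\big(A(t-x,t)-S(t-x,t)\big). \tag{6}
$$

Here $A(t-x,t)=\lceil\rho x-U\rceil$, where $U$ is uniform on $[0,1)$ under time averaging. The ceiling commutes with the supremum, and $\mathbb E\lceil y-U\rceil=y$. Therefore $\langle Z_1\rangle=M(\rho,\tau)$.

The fate of a frame depends only on the ticks during its own lifetime. Successive frames of a client are thus dropped independently, with a common probability $p$, and $\mathcal E=M(\rho,\tau)/(\rho(1-p))$.

A tick before the next arrival delivers the frame, so $p\le e^{-1/\rho}<1/2$. A dropped frame is pending for a whole period, so

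$$
Np\le M(\rho,\tau)=\mathbb E\sup_{y\le N}\big(y-\Pi(y/\rho)\big)\le M(1,N)\le\sqrt N .
$$

Together with (2), this gives $M(\rho,\tau)/\rho\le2G$ for $\rho\ge1/2$. For $\rho<1/2$, we have $M(\rho,\tau)/\rho\le2M(1/2,\infty)\le2\le2G$. Since $1/(1-p)\le1+2p$,

$$
\mathcal E\le\min\{4G,\ M(\rho,\tau)/\rho+4\}. \tag{7}
$$

### C. Loads above One

Let $\rho>1$ and $K=m(m+1)$. If $N<K$, then $\tau<m+1$, and we visit all clients cyclically. A client's age is at most $\tau$ plus the time since its last visit, so $\bar\Delta\le\tau+(N+1)/2$. As $\Phi\ge N/2$, we get $\mathcal E\le m+3/2$.

If $N\ge K$, we use the following *token policy*.

- Form batches of size $K_b=K$, except for one whose size is in $[K,2K)$. The next batch generates a time $K_b/\rho$ after batch $b$.
- Each generation of batch $b$ issues $\lfloor K_b/m\rfloor$ tokens. Of these, $\lceil K_b/(m+1)\rceil$ are *firm* and the others are *spare*. A token is *live* until it is used or a time $\tau$ has passed.
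- A tick uses the newest live firm token or, if there is none, the newest live spare token. It then visits the next client of that batch in cyclic order. With no live token, it is idle.

A regular batch thus receives $m$ firm tokens and one spare token per period. An interval of length $x\le\tau$ contains $\rho x\pm2K$ generated frames. It therefore contains at most $\rho x/(m+1)+2m+1$ firm tokens, and at least $\rho x/m-2m-3$ tokens in total. Set

$$
\bar X=M\Big(\frac\rho{m+1},\tau\Big)+2m+1,\qquad \bar I=M\Big(\frac\rho m,\tau\Big)+2m+3 .
$$

The argument for (6) shows that the number $X(t)$ of live firm tokens has mean at most $\bar X$.

Now count the ticks in $(u,u+\tau]$ at which no token issued after $u$ is live. At the last of them, say $u+x$, all tokens issued in $(u,u+x]$ have been used. The count is at most $S(u,u+x)$ minus the number of these tokens, so its mean is at most $\bar I$.

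In a window of $k\le m$ periods, batch $b$ receives at most $K_b$ tokens, so every use of one of them in the window is useful. Any other tick either uses a firm token issued before the window, or finds no token from the window live. Hence $\mathbb EV_k\le\bar X+k\bar I$.

For $k>m$, let $U_j$ be the number of firm tokens used by time $t$ from the $j$-th most recent generation of batch $b$. These variables are independent, because each depends only on the ticks during that generation's lifetime. The batch contributes at most $(K_b-U_1-\dots-U_k)^+$ to $Z_k(t)$.

Let $D_b$ be this bound at $k=m+1$. It is at most the number of unused firm tokens of those $m+1$ generations, so $\sum_bD_b\le\sum_{j=0}^mX(t-j\tau)$.

No newer token appears within time $m$ of a generation. For $j\ge2$, $U_j$ therefore dominates $\min\{m,\Pi(m)\}$, whose mean is at least $m-\sqrt m/2\ge m/2$. By Wald's identity for these truncated variables, the expected number of $k>m$ with a positive contribution, given $D_b$, is at most $(K_b+m)/(m/2)\le4m+6$. Thus $\mathbb E\sum_{k>m}Z_k\le(4m+6)(m+1)\bar X$, and (1) yields

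$$
\mathcal E\le\frac{m(m+1)}{2\rho}\,\bar I+(8m+13)\,\bar X. \tag{8}
$$

By (2), $\bar I\le(3m+3)G$ and $\bar X\le(3m+1)G$, so (8) is at most $26(m+1)^2G$. If $\rho\le3/2$, then $m=1$ and $\bar X\le5$, so (8) is at most $M(\rho,\tau)/\rho+110$. Combining this with (2), (4), (5) and (7), we obtain our first result.

**Theorem 1.** *For all $N$, $\mu$ and $\tau$,*

$$
\frac{\min\{\sqrt N,1/\delta\}}{64\lceil\rho\rceil}\le\mu(\bar\Delta^*-\Phi)\le26\lceil\rho\rceil^2\min\{\sqrt N,1/\delta\}.
$$

*If $\rho\le3/2$, then $0\le\mathcal E^*-M(\rho,\mu\tau)/\rho\le110$. In particular, at $\rho=1$,*

$$
\mu\bar\Delta^*=\frac N2+\sqrt{\frac{2N}\pi}+O(1).
$$

## V. Analysis: Many Clients at a Fixed Load

Theorem 1 leaves a polynomial gap in $\rho$. We now close it for fixed non-integer $\rho$ as $N\to\infty$. Draw consecutive periods as rows, so that the ticks form a planar point pattern. Sec. IV-A compared ticks and clients in rectangles. The correct order comes from regions whose boundary adapts to the ticks.

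### A. Paths in a Poisson Field

Let $W_1,\dots,W_q$ be independent two-sided compensated unit-rate Poisson processes with $W_j(0)=0$. The letter $C$ denotes absolute constants.

**Lemma 1.** *Let $q=8^J$ with $J\ge1$, let $s\ge1$, and put $\sigma=s(1+\sqrt J)$. For either sign $\epsilon=\pm1$, there is a random sequence $\sigma q\ge\gamma_1\ge\dots\ge\gamma_q=0$, taking finitely many values and determined by the $W_j$ on $[0,\sigma q]$, such that*

$$
\mathbb E\sum_j\epsilon W_j(\gamma_j)\ge qJ\sqrt s/24 .
$$

*Proof.* For $L=8^i$ and $|v|\le\sigma$, let $LF_i(v)$ be the expected maximum of $\sum_{j=1}^L\epsilon W_j(y_j)$ over sequences in $s\mathbb Z$ with

$$
y_0=y_L=0,\qquad|y_j|\le sL,\qquad|v+y_j-y_{j-1}|\le\sigma .
$$

We show by induction that $F_i(v)\ge\frac{\sqrt s}{24}(i-v^2/s^2)$ for $i\le J$. The zero sequence settles the cases $i=0$ and $|v|>s\sqrt J$.

Otherwise $|v\pm s|\le\sigma$. Let $L=8^{i+1}$ and $f_j=s\min\{j,L-j\}$. Start from $+f$ or $-f$, and add an optimal perturbation on each of the eight blocks of $L/8$ rows. Call the resulting values $X_+$ and $X_-$. Both sequences are admissible, and stationarity of increments gives

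$$
\mathbb EX_\pm=\tfrac L2\big(F_i(v+s)+F_i(v-s)\big).
$$

In the rows $L/4<j\le3L/4$, no candidate enters $(-sL/8,sL/8)$. Thus $X_+-X_-$ equals $\epsilon$ times the compensated count of this rectangle, plus an independent term of mean zero. The rectangle has area $sL^2/8$, so Jensen's inequality and (3) give $\frac12\mathbb E|X_+-X_-|\ge L\sqrt s/12$. Choosing the larger value,

$$
F_{i+1}(v)\ge\frac{\sqrt s}{12}+\frac{F_i(v+s)+F_i(v-s)}2 ,
$$

which completes the induction.

Finally, apply the bound on $F_J(0)$ to the increments of $W_j$ around $\sigma(q-j)$, and set $\gamma_j=\sigma(q-j)+y_j$. Every candidate is nonincreasing and stays in $[0,\sigma q]$. ∎

**Lemma 2.** *Let $q\ge2$ and $0<\kappa\le1$. With $y_0=0$ and $\mathrm{TV}(y)=\sum_j|y_j-y_{j-1}|$, put*

$$
\Lambda=\sup_{y\in\mathbb R^q}\Big(\sum_jW_j(y_j)-\kappa\,\mathrm{TV}(y)\Big).
$$

*Then $\mathbb E\Lambda\le Cq(\log q)^{3/2}/\kappa$. For fixed $q$ and $\kappa$, the tail of $\Lambda$ decays exponentially.*

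*Proof.* The tail bound follows from $\Lambda\le\sum_j\sup_x(W_j(x)-\kappa|x|/q)$ and the exponential maximal inequality.

For the mean, we use a weighted union bound. Suppose that a countable family of integrable variables satisfies $\mathbb Ee^{\eta X_\omega}\le e^{v_\omega}$, and that its indices have a prefix code with lengths $c_\omega$. Then, simultaneously for all $\omega$,

$$
X_\omega\le(v_\omega+c_\omega)/\eta+\zeta,\qquad\mathbb E\zeta\le0. \tag{9}
$$

To see this, take $\zeta=\eta^{-1}\log\sum_\omega e^{\eta X_\omega-v_\omega-c_\omega}$ and apply the inequalities of Kraft and Jensen.

*Rounding.* Let $J=\lceil\log_2q\rceil$ and $\nu=\lceil\sqrt J\rceil$, and let $d\ge\nu$ be chosen later. Let $\Gamma$ be the unit-speed lattice path from the origin that crosses the heights $(j-1,j]$ at abscissa $\lfloor y_j/d\rfloor$. Let it rest at its endpoint until its duration $L$ is a multiple of $2^J$. Then $L\le4q+\mathrm{TV}(y)/d$.

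Rounding $y_j$ down to a multiple of $d$ loses at most the maximal increment of $W_j$ over the following length $d$. For $\eta=d^{-1/2}$, Doob's $L^2$ inequality bounds the exponential moment of this increment by $4e$. The rows are independent, and $\Gamma$ can be coded with $CL$ bits. By (9), the total loss is at most $C\sqrt d\,L+\zeta$.

*Scales.* For $0\le i\le J$, let $r_i=2^i$. Let $g_i$ be the velocity of $\Gamma$ averaged over consecutive intervals of length $r_i$, and put $g_{J+1}=0$. Let $\beta_i$ be $r_i$ times the total variation of $g_i$, counting its initial value as a jump. Equivalently, $\beta_i$ is the sum of the norms of the second differences of the points $\Gamma(lr_i)$, with $\Gamma(-r_i)=0$.

The triangle inequality gives $\beta_i\le\beta_{i+1}/2+2\|g_i-g_{i+1}\|_1$. The differences $g_i-g_{i+1}$ are orthogonal, and their squared $L^2$ norms sum to at most $L$. By Cauchy–Schwarz, $\sum_i\beta_i\le4L\sqrt{J+1}$. With $H_i=\beta_i+L/\nu$ and $H_{J+1}=L$, we obtain

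$$
\sum_{i=0}^{J+1}H_i\le C\nu L. \tag{10}
$$

Let $P_i$ be the polygon through the points $\Gamma(lr_i)$, with both coordinates rounded up to multiples of $r_i/\nu$. Let $P_{J+1}$ be the vertical axis. Then $P_0=\Gamma$, and the height of every $P_i$ is nondecreasing and reaches $q$. Writing its second differences in unary, in units of $r_i/\nu$, codes $P_i$ with $C\nu H_i/r_i$ bits.

The area between $P_i$ and $P_{i+1}$ below height $q$ is at most $Cr_i(H_i+H_{i+1})$. For $i<J$, this holds because both curves have speed at most $3$, the integral of $|P_i-P_{i+1}|$ over $[0,L]$ is at most $Cr_iH_i$, and their linear homotopy covers the region. For $i=J$, the area is at most $2qL\le2r_JH_{J+1}$.

*Chaining.* Realize $W_j(d\,\cdot)$ as the compensated count in row $j$ of a planar Poisson process of intensity $d$. Let $\Xi(P)$ be the signed compensated count between $P$ and the vertical axis, below height $q$. If the area between $P$ and $P'$ is $\alpha$, then $\mathbb Ee^{\eta(\Xi(P)-\Xi(P'))}\le e^{\eta^2d\alpha}$ for $0<\eta\le1$.

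Apply (9) to the pairs $(P_i,P_{i+1})$ with $\eta=\sqrt{\nu/d}/r_i$. This gives

$$
\Xi(P_i)-\Xi(P_{i+1})\le C\sqrt{\nu d}\,(H_i+H_{i+1})+\zeta_i .
$$

Summing, and using (10), we find an absolute $C_0\ge1$ such that, for all $y$,

$$
\sum_jW_j(y_j)\le C_0\nu^{3/2}\sqrt d\,\big(4q+\mathrm{TV}(y)/d\big)+\zeta',\qquad\mathbb E\zeta'\le0 .
$$

The choice $d=C_0^2\nu^3/\kappa^2$ gives $\mathbb E\Lambda\le4C_0^2q\nu^3/\kappa$. ∎

### B. Lower Bound

Let $k\in\{m,m+1\}$ be nearest to $\rho$, and let $\epsilon$ be the sign of $\rho-k$. Set

$$
J=\lfloor\log_8(k-1)\rfloor,\qquad q=8^J,\qquad s=\frac{J}{(96\delta)^2},\qquad w=s(1+\sqrt J)\,q .
$$

Theorem 1 already gives the correct order when $\rho$ is below any absolute constant. We may thus assume $J\ge48^2$, so that $s\ge1$. Take $N$ large enough that $\tau>w$. By Theorem 1, it suffices to consider policies and offsets with $\mathcal E=O(1)$. Constants in $O(\cdot)$ may depend on $\rho$ in the rest of this section.

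Let $Q(t)$ count the frames generated by time $t$ and delivered after it. For $1\le i\le m$ we have $V_i(t)\ge Q(t-i\tau)$, so (1) gives

$$
\mathcal E\ge m\langle Q\rangle/\rho\ge\langle Q\rangle/2. \tag{11}
$$

Call a frame *early* if both it and one of its client's $m-1$ preceding frames are delivered. Call it *late* if it and the $m$ preceding frames are all dropped. Throughout the period after its generation, an early frame is counted in $Q$ or $V_m$, and the client of a late frame is counted in $Z_{m+1}$. An idle tick is counted in $V_1$ for one period. By (1) and (11), all three events occur at rate $O(1/\tau)$.

For a time $u$ and $0\le x\le w$, define

$$
I_j(x)=u+j\tau+\begin{cases}(0,x],&\epsilon=+1,\\ (w-x,w],&\epsilon=-1.\end{cases}
$$

Let $u_j$ be the endpoint of $I_j(x)$ that does not depend on $x$. Let $S_j(x)$ count the ticks in $I_j(x)$, and let $a_j(x)$ count the frames generated there that are eventually delivered. Choose $\gamma_1,\dots,\gamma_q$ by Lemma 1, applied to $W_j(x)=S_j(x)-x$.

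A non-idle tick in an interval delivers a frame generated in it or pending at its left end. A delivered frame generated in the interval is delivered in it or after its right end. For either sign, therefore,

$$
\epsilon\big(S_j(\gamma_j)-a_j(\gamma_j)\big)\le Q(u_j)+\#\{\text{idle ticks in }I_j(w)\}. \tag{12}
$$

Since $\gamma$ is nonincreasing, a client that generates in $I_0(w)$ generates in $I_j(\gamma_j)$ exactly for $j=1,\dots,r$, for some $r\ge0$. The two sums below thus count its delivered frames in the $k$ consecutive rows $r-k+1,\dots,r$. Apart from early and late frames, this count is at most one if $k=m$, and at least one if $k=m+1$. Hence

$$
\epsilon\Big(\sum_{j=1-k}^0a_j(w)+\sum_{j=1}^q\big(a_j(\gamma_j)-a_{j-k}(\gamma_j)\big)-A(u,u+w)\Big)\le D(u), \tag{13}
$$

where $D(u)$ counts the early and late frames generated in $I_{1-k}(w),\dots,I_q(w)$.

We now average over $u$. The idle count and $D(u)$ average to $O(1/\tau)$, the arrival count to $\rho w$, and $a_j(x)$ to $x+O(1/\tau)$ for each fixed $x$.

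Because $q<k$, the functions $a_{j-k}$ with $j\le q$ are determined before time $u+\tau$. By causality, they are independent of $\gamma$, whose law does not depend on $u$. Thus $a_{j-k}(\gamma_j)$ averages to $\mathbb E\gamma_j+O(1/\tau)$. Adding (13) to the sum of (12) over $j$, we get

$$
\frac{qJ\sqrt s}{24}\le\mathbb E\sum_j\epsilon W_j(\gamma_j)\le q\langle Q\rangle+\delta w+O(1/\tau).
$$

Finally, $w\le2s\sqrt J\,q$, the choice of $s$ and (11) give

$$
\mathcal E\ge\frac{J^{3/2}}{9216\,\delta}-O(1/\tau). \tag{14}
$$

### C. Tokens with Memory

Let $\rho>1$. The policy of Sec. IV-C restricts the number of visits in every period separately. We now restrict only its running total, by carrying unused spare tokens forward.

Put $\ell=\lceil4/\delta\rceil$ and $q=m+1$. Divide each period into *ordinary slots* $0,\dots,B-1$ of length $\ell$, followed by a *reserve slot* $B$ of length $R\in[\tau^{1/3},\tau^{1/3}+\ell)$. One batch generates at the start of each slot. Ordinary batch $b$ has $\lfloor\rho\ell(b+1)\rfloor-\lfloor\rho\ell b\rfloor$ clients. The reserve batch has the remaining clients, whose number is in $[\rho R,\rho R+1)$. Visits within each batch are cyclic.

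Group the periods into *epochs* of $q$ periods, and operate as follows.

- In every period, an ordinary batch receives two spare tokens. It receives $\ell-1$ firm tokens in the first period of an epoch. In later periods, it receives $\ell$ firm tokens minus the number of spare tokens it used in the preceding period.
- In ordinary slots, a tick uses the newest live firm token or, failing that, the newest live spare token. With no live token, it visits the reserve batch.
- Spare tokens are canceled at the start of the reserve slot. Ticks in this slot use the remaining firm tokens and then visit the reserve batch. Firm tokens left at its end are canceled.

Consider one epoch. Let $a_j(b)$ now denote the firm tokens issued to ordinary batch $b$ in period $j$, plus the spare tokens it uses in that period. By construction,

$$
\sum_{i\le j}a_i(b)=j\ell-1+\#\{\text{spare tokens used by }b\text{ in period }j\}\in[j\ell-1,\,j\ell+1]. \tag{15}
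$$

*The backlog.* At the start of slot $b\le B$ in period $j$, count the live tokens of batches below $b$ that are firm or will be used. Add the visits to the reserve batch in slots $b,\dots,B-1$, and call the total $Q_j(b)$. If $W_j$ is the compensated tick count from the start of period $j$, then

$$
Q_j(b+1)=Q_j(b)+a_j(b)-\ell-\big(W_j((b+1)\ell)-W_j(b\ell)\big). \tag{16}
$$

We claim that, for each $j$ and $b$, there is $y\in\{0,\dots,B\}$ with $Q_j(y)=0$ such that one of the following holds in period $j$:

1. $y>b$, and all batches in $[b,y)$ use both spare tokens;
2. $y\le b$, and no batch in $[y,b)$ uses a spare token.

Suppose first that some tick in an ordinary slot from $b$ onward visits the reserve batch or uses a spare token of a batch below $b$. Let the last such tick be in slot $y-1$. At that tick no firm token is live, and all tokens of batches in $[b,y)$ have been used. Since it is the last such tick, $Q_j(y)=0$ and the first alternative holds.

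Otherwise, let $y\le b$ be the largest index such that no firm token of a batch below $y$ is live at the start of slot $y$. A firm token is then live throughout slots $y,\dots,b-1$. From slot $y$ onward, no ordinary-slot tick goes to the reserve batch or to a spare token of a batch below $b$. This gives $Q_j(y)=0$ and the second alternative.

Put $Y_j(b)=\sum_{i\le j}Q_i(b)$. In either case, (15) and (16) give

$$
Y_j(b)=Y_{j-1}(y)+\sum_{i\le j}\big(W_i(y\ell)-W_i(b\ell)\big)-|y-b| .
$$

Iterating from $y_{q+1}=b$ down to the first period, we obtain indices $y_q,\dots,y_1$ with

$$
Y_q(b)=\sum_{j=1}^q\big(W_j(y_j\ell)-W_j(b\ell)\big)-\sum_{j=1}^q|y_j-y_{j+1}| .
$$

Thus $Y_q(b)$ is stochastically dominated by the variable $\Lambda$ of Lemma 2, with $\kappa=1/\ell$.

During ordinary slot $b$, we have $Q(t)\le Q_j(b)+\ell+2$. During the reserve slot, $Q(t)$ is at most the number of ticks in that slot plus the next period's value at $b=0$, so its mean is $O(R)$. Since $R^2/\tau\to0$,

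$$
\langle Q\rangle\le\mathbb E\Lambda/q+\ell+2+o(1)\le C(\log q)^{3/2}/\delta+o(1). \tag{17}
$$

*The age.* Let $\xi=\delta/(4q)$. Call an epoch *good* if $Y_q(0)\le\xi R$, $Y_q(B)\le\xi R$, and each reserve slot contains between $(1-\xi)R$ and $(1+\xi)R$ ticks. These events are independent across epochs. By Lemma 2 and the Poisson tail bound, each fails with probability $O(e^{-cR})$, where $c=c(\rho)>0$.

Within a run of good epochs, no firm token is canceled. Any $k\le q$ consecutive generations meet at most two epochs, so by (15) they give an ordinary batch $k\ell\pm3$ visits. Each generation of the reserve batch receives $(1\pm2\xi)R$ visits. Since $\delta\ell\ge4$ and $R$ is large, a batch of any size $K_b$ receives at most $K_b$ visits in $m$ consecutive generations, and at least $K_b$ in $m+1$.

Suppose that the epoch containing $t$, the two before it and the one after it are good. The cyclic order then gives

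$$
V_k(t)\le Q(t-k\tau)\ \ (k\le m),\qquad Z_{m+1}(t)\le Q(t),\qquad Z_{m+2}(t)=0 .
$$

The remaining times are negligible. Every client is served during any two consecutive good epochs, so the largest age, measured in epochs, has a geometric tail. Also $V_k(t)\le S(t-m\tau,t)$ for $k\le m$. The sum in (1) therefore has $L^2$ norm $O(N)$. By Cauchy–Schwarz, these times contribute $O(Ne^{-cR/2})=o(1)$.

It follows that $\mathcal E\le(m+1)\langle Q\rangle/\rho+o(1)\le2\langle Q\rangle+o(1)$. Together with (14), (17) and Theorem 1 for bounded loads, this proves our second result.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for every fixed non-integer load $\rho>0$,*

$$
c_1\frac{\log^{3/2}(2+\rho)}{\delta}\le\liminf_{N\to\infty}\mu(\bar\Delta^*-\Phi)\le\limsup_{N\to\infty}\mu(\bar\Delta^*-\Phi)\le c_2\frac{\log^{3/2}(2+\rho)}{\delta}.
$$

## VI. Results for FIFO and GPS

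We now compare the optimum with the policies of [1], for $\rho\ge1$. Mark each tick with an independent uniform permutation of the clients. GPS serves the first pending client in that permutation. FIFO orders clients by their latest generation time and uses the permutation to break ties.

In both cases, the order does not depend on which frames are pending. Adding a marked tick can therefore only shrink the pending set at later times, so the event that a given frame is dropped is decreasing. By the Harris–FKG inequality, decreasing events of a Poisson process are nonnegatively correlated [16, Thm. 20.4].

The pending set at multiples of $\tau$ is a finite Markov chain, and a period without ticks takes it to the full set. The drop probability of client $n$ thus has a limit $p_n$, and capacity forces $\sum_n(1-p_n)\le\tau$. A client whose last $k$ frames are all dropped is counted in $Z_k$. Positive correlation and Jensen's inequality give, for every $N$ and all offsets,

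$$
\frac{\langle Z_k\rangle}N\ge\frac1N\sum_np_n^k\ge\Big(1-\frac1\rho\Big)^k,\qquad\text{and hence}\qquad\bar\Delta\ge\Big(\rho-\frac12\Big)\tau. \tag{18}
$$

In the other direction, the synchronized formula of [1], common to both policies, can be written as

$$
\bar\Delta=\frac\tau2+\frac{\int_0^\tau\mathbb E(1-\Pi(x)/N)^+\,dx}{\mathbb E\min\{1,\Pi(\tau)/N\}} .
$$

By the law of large numbers, this is $(1+o(1))\rho\tau$ at any fixed $\rho\ge1$. Theorem 1 gives $\bar\Delta^*=(1+o(1))\Phi$, and $\rho\tau\le2\Phi\le(\rho+1/(4\rho))\tau$. As $N\to\infty$, the ratio between either policy with its best offsets and the optimum therefore lies, up to $o(1)$, in

$$
\Big[\frac{2\rho-1}{\rho+1/(4\rho)},\ 2\Big].
$$

Thus two is the sharp limit on the improvement in average AoI for large overloaded systems.

The gain in the tail can be larger. By (1), the token policy of Sec. IV-C has age at least $\lceil\rho\rceil\tau$ for a fraction of time at most $\rho\mathcal E/N$, averaged over clients. At a fixed load this tends to zero. For example, at $\rho=4$ and large $N$, the 99th percentile of its age is at most $4\tau$. By (18), that percentile is at least $16\tau$ under FIFO and GPS, whatever the offsets.

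The token policies also tolerate the clock drift examined in [1], because their visits depend only on the ticks and the nominal offsets. Suppose that every generation time is within $\varepsilon$ of its nominal value, and delay the nominal schedule by $\varepsilon$. After each visit, the client holds a frame at most $2\varepsilon$ older than planned, so every age increases by at most $2\varepsilon$.

## VII. Conclusion

For identical periodic clients and a preemptive exponential server, jointly choosing offsets and service order attains the counting bound to first order at every fixed load. The remaining excess has order $\sqrt N$ service times at a fixed integer load, and order $\log^{3/2}(2+\rho)/\delta$ at a fixed non-integer load. FIFO and GPS lose a factor approaching two in large, heavily loaded systems.

Our constants are not optimized, and the bounds are not meant as numerical predictions for a handful of clients. We have not determined the order of the excess when $\rho$ grows together with $N$, or the leading constant at integer loads above one. Heterogeneous clients and other service distributions also remain open.
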